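# Adding a GPU Can Reduce Serving Capacity: A GCD Law for Round-Robin Prefill–Decode Inference with KV-Cache Reservations

Claude

*Autonomous unpublished manuscript*

## Abstract

Analytical provisioning models for prefill–decode (PD) disaggregated inference predict that an extra instance never lowers serving capacity. This paper examines that prediction in the stochastic system behind the reservation-aware model of Yan et al. Requests have i.i.d. bounded lengths and are routed round-robin in both pools. They reserve decode-side KV cache in arrival order and then queue first-come, first-served for prefill. Capacity is the saturated throughput. In this system the prediction is false, because capacity depends on the greatest common divisor $g$ of the pool sizes $n_P$ and $n_D$.

For every $n\ge2$, suitable workloads and cache sizes make one extra GPU, in either pool, divide the capacity of an $(n,n)$ deployment by a factor arbitrarily close to $n$. A smaller loss occurs for every fixed prefill-limited workload with variable input lengths. Once the cache size $C$ is large, an extra decode instance removes a fraction $\Omega(1/C)$ of that capacity, uniformly in $n$. When $g$ decode instances could absorb the output of the prefill pool, we determine the fraction of prefill capacity lost to first order in $1/C$. It is proportional to $n_P-g$. Reserving at the start of prefill removes this term in every prefill-limited deployment.

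## 1 Introduction

Power limits make it important to serve an inference workload with few GPUs. Under PD disaggregation [2, 3], prompts are processed by $n_P$ prefill instances and outputs are generated by $n_D$ decode instances. Choosing these two numbers requires a model of the request rate that they support.

Yan et al. [1] identify a coupling between the pools: a request reserves KV-cache space on its decode instance before it queues for prefill. They estimate the prefill wait by Kingman's approximation and solve a mean memory balance. The result matches measurements on up to eight GPUs with round-robin routing. Their modeled capacity increases with both pool sizes, because at a fixed total rate an extra instance lowers the memory occupancy. This leads to the question of this paper: *Can adding an instance reduce the capacity of the system being modeled, and by how much?*

It can, because the pool sizes also determine which instances communicate. When $n_P=n_D$, round-robin routing forms isolated pairs. When the sizes are coprime, every decode instance sends requests to every prefill instance. Suppose one prefill instance is busy with a long prompt. Reservations sent elsewhere are released and reused, while those sent to the busy instance stay there. Cache space therefore accumulates behind the long prompt, and the other prefill instances run out of admitted work. Pairing confines this effect to two GPUs, and one extra GPU spreads it to the whole fleet.

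The contributions below hold for the saturated system of Section 2, which has round-robin routing, in-order reservation, first-come, first-served (FCFS) prefill, and i.i.d. bounded lengths. Write $g=\gcd(n_P,n_D)$.

- **Capacity loss at every fleet size.** If input lengths vary and $n_P$ does not divide $n_D$, prefill instances idle for an explicit fraction of the time. At a fixed pool ratio, the bound is independent of the fleet size (Theorem 1).
- **First-order capacity law.** For large caches, we find the exact leading loss when $g$ decode instances could absorb the prefill output. Without that condition, the formula remains an upper bound on capacity (Theorem 2).
- **Guaranteed capacity.** A guarantee valid for all workloads and cache sizes can count $g$ prefill instances and no more (Theorem 3). In the worst case, one extra GPU can divide the capacity of an $(n,n)$ deployment by almost $n$ (Corollary 4).
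- **Late reservation.** In a prefill-limited deployment, reserving at the start of prefill makes the loss decay faster than any power of the cache size (Proposition 5).

### 1.1 Related Work

**Serving-Capacity Models.** Provisioning methods such as [4, 5] balance two separately computed pool capacities. The model of [1], which is the closest to this work, adds the reservation coupling. Nie et al. [6] analyze stability under KV-cache constraints without PD disaggregation. Ao et al. [7] find a different arithmetic effect, involving the gcd of *output lengths* on one server, in which coprimality helps. In-order decode admission and blocking by long prompts are studied experimentally in [8, 9]. To our knowledge, a dependence of PD capacity on the gcd of the pool sizes has not been reported.

**Round-Robin Replication and Anomalies.** Benoit et al. [10] study pipelines whose stages are replicated in round-robin order, and the gcd decomposition in Lemma 1 comes from their work. For unbuffered transfers with unit-rate exponential times between coprime numbers $u,v$ of processors, they obtain the throughput $uv/(u+v-1)$. That formula already implies a drop, by a factor below two, from $(n,n)$ to $(n,n+1)$. Graham's anomaly for an added processor in list scheduling [11] is also below a factor of two. The system here has shared buffers, size-dependent admission, and overtaking, and its factor is unbounded in $n$.

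**Closed and Blocking Networks.** Idleness inversely proportional to the population is familiar from Brownian models of balanced closed networks [12, 13]. Long services are known to stall networks with blocking [14, 15]. Those blocking results use fixed precedence graphs, which are unavailable here because requests overtake one another. Lemma 2 uses the quadratic drift method of Kingman [16] and of Eryilmaz and Srikant [17].

## 2 Problem Formulation

### 2.1 Deployment and Workload

Requests $r=0,1,2,\dots$ have i.i.d. length pairs $(\ell_{\rm in},\ell_{\rm out})$ with
$$1\le \ell_{\rm in}\le \ell_{\max},\qquad 2\le \ell_{\rm out}\le R,$$
where $R$ is the space reserved for output tokens. The two lengths of a request may be dependent. Request $r$ is assigned to prefill instance $r\bmod n_P$ and decode instance $r \bmod n_D$.

Processing times are those of [1]. A prefill, and a decode iteration on a batch $\mathcal D$, take
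$$t_P=a_P\ell_{\rm in}+b_P\ell_{\rm in}^2,\qquad t_D=a_D+\sum_{r\in\mathcal D}\big(t_{\rm req}+c_D\,\ell_{{\rm ctx},r}\big).$$
The constants $a_P,b_P,a_D,c_D>0$, $t_{\rm req}\ge0$, and $R$ are fixed throughout.

A request needs $\ell_{\rm out}-1$ iterations, with context lengths $\ell_{\rm in}+1,\dots,\ell_{\rm in}+\ell_{\rm out}-1$. Its total contribution to the sums in $t_D$ is its *decode work*
$$w=(\ell_{\rm out}-1)\big(t_{\rm req}+c_D(\ell_{\rm in}+\ell_{\rm out}/2)\big).$$
Its *reservation* is $s=\ell_{\rm in}+R$. We write
$$m=\mathbb E t_P=\frac1{\mu_P},\quad \sigma^2=\operatorname{Var}t_P,\quad CV_s^2=\frac{\sigma^2}{m^2},\quad \bar s=\mathbb E s,\quad \bar w=\mathbb E w=\frac1{\mu_D^\infty}.$$
Here $\mu_D^\infty$ is the large-cache limit of the full-pool decode capacity in [1]. A deployment is *prefill-limited* if $n_P\mu_P<n_D\mu_D^\infty$. Let $t_{\max}$ be the prefill time at length $\ell_{\max}$.

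### 2.2 Reservations and Serving Capacity

Each decode instance has $C\ge s_*:=\ell_{\max}+2R$ token slots. An admitted request is a *resident* of its decode instance until its last iteration ends. As in [1], a resident is charged $s$ slots until its prefill ends and $\ell_{\rm ctx}+R$ slots afterwards. Its charge always lies in $[s,s_*]$.

A decode instance admits its requests in order. It admits the next one as soon as that request's reservation plus the current charges is at most $C$. Each prefill instance serves one request at a time, in order of admission, and works whenever it has one. Each decode instance runs iterations whenever it can, batching all residents that have finished prefill when the iteration starts.

At a common instant, completions come first. Admissions follow one at a time, lowest-numbered eligible decode instance first. New services start last.

The system starts with no residents and with all requests available. Its *serving capacity* $\mu(n_P,n_D)$ is the long-run expected number of completions per unit time. We prove upper bounds for the limit superior and lower bounds for the limit inferior, so no limit is assumed to exist.

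Put
$$K_0=\lfloor C/s_*\rfloor,\quad K_1=\lfloor C/R\rfloor,\quad H=\frac{C\,t_{\max}}{\ell_{\max}+R},\quad t_*=a_D+t_{\rm req}K_1+c_DC .$$
Three facts hold at every decode instance.

- **(F1)** The residents' reservations total at most $C$. Hence there are at most $K_1$ residents. Their prefill times total at most $H$, because $t_P/s$ increases with $\ell_{\rm in}$.
- **(F2)** Between events, the charges total more than $C-s_*$. Hence there are at least $K_0$ residents.
- **(F3)** Since $\ell_{\rm ctx}\le s$, the cache never overflows and an iteration lasts at most $t_*$. A request leaves within $Rt_*$ of finishing prefill.

### 2.3 Routing Components

Throughout, $g=\gcd(n_P,n_D)$, $p=n_P/g$, and $q=n_D/g$.

**Lemma 1 (Components).** *The deployment consists of $g$ independent copies of the deployment $(p,q)$. In each copy, the prefill instances can be labeled by $\mathbb Z_p$ so that every decode instance visits them in the cyclic order $i,i+1,i+2,\dots$.*

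*Proof.* For $0\le c<g$, request $c+gr'$ uses prefill instance $c+g(r'\bmod p)$ and decode instance $c+g(r'\bmod q)$. Different values of $c$ therefore share no request or instance. Successive requests of one decode instance increase $r'$ by $q$. Multiplying the prefill labels by $q^{-1}$ modulo $p$ makes this step equal to one. ∎

## 3 Analytical Results

This section states the results. Section 4 derives them, with the longer proofs in Appendix A.

### 3.1 Capacity Loss at Every Fleet Size

**Theorem 1 (Capacity loss).** *Suppose $\sigma>0$ and $n_P$ does not divide $n_D$. Then*
$$\mu(n_P,n_D)\le n_P\mu_P\left(1+\frac{(n_P-g)\,\sigma^2}{2n_Dm\,[H+t_{\max}+(p-1)m]}\right)^{-1}. \tag{1}$$
*Moreover, with $\Lambda=t_{\max}+\frac{n_D}{n_P}(H+2t_{\max})$,*
$$\mu(n_P,n_D)\le n_P\mu_P\left(1-\frac{\sigma^2}{200\,m\Lambda}\right). \tag{2}$$

Bound (1) has the better constant for small $p$, but its loss vanishes as $p$ and $q$ grow together. The loss in (2) does not. Neither bound involves the speed of decode.

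### 3.2 First-Order Capacity Law

**Theorem 2 (First-order law).** *Fix the workload and the deployment, and let $C\to\infty$. If $n_P\mu_P<g\,\mu_D^\infty$, then*
$$\mu(n_P,n_D)=n_P\mu_P\left(1-\frac{(n_P-g)\,CV_s^2\,\bar s}{2n_DC}+O\!\left(\frac{\log C}{C^{3/2}}\right)\right). \tag{3}$$
*If in addition $(n_P-g)\sigma=0$, the error is $O(C^{-\alpha})$ for every $\alpha>0$. Without the condition on $\mu_D^\infty$, (3) holds with "$\le$".*

When $n_D$ divides $n_P$, the condition says exactly that the deployment is prefill-limited.

For comparison, the operating batch of [1] stays bounded in a prefill-limited deployment. With $\rho=\mu/(n_P\mu_P)$, the memory balance of [1] then reads
$$C=\frac{n_P}{n_D}\cdot\frac{1/n_P+CV_s^2}{2}\cdot\frac{\rho^2}{1-\rho}\,\bar s+O(1).$$
It predicts the first-order loss $(1+n_PCV_s^2)\bar s/(2n_DC)$. Under the condition of Theorem 2, the true loss has $(n_P-g)CV_s^2$ in place of $1+n_PCV_s^2$.

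### 3.3 Guaranteed Capacity

Define a conservative decode time per request by
$$d=\bar w+a_D\Big(1+\frac{\mathbb E[\ell_{\rm out}-1]}{K_0}\Big).$$

**Theorem 3 (Guaranteed capacity).**

*(a) For every workload, cache size, and deployment,*
$$\mu(n_P,n_D)\ge\left(\frac1{g\mu_P}+\frac d{n_D}\right)^{-1}. \tag{4}$$

*(b) Fix a deployment, a base workload, and $\phi\in(0,1)$. Independently with probability $\varepsilon$, replace each input length by $\lfloor C^{3/4}\rfloor$. Choose $\varepsilon$ so that these long requests contribute a share $\phi$ of the mean prefill time. As $C\to\infty$, the modified workload satisfies*
$$\mu(n_P,n_D)\le\big(1+O(C^{-1/2})\big)\,\frac{g\mu_P}{\phi}. \tag{5}$$
*Consequently, for no deployment can $g$ in (4) be replaced by a larger constant.*

The long requests in (b) are a vanishing fraction of all requests, and each occupies a vanishing fraction of one cache.

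### 3.4 Adding One Instance

**Corollary 4 (An extra GPU can reduce capacity).**

*(a) Fix a workload with $\sigma>0$ and $\mu_P<\mu_D^\infty$. There are $c>0$ and $C_0$ such that, for all $C\ge C_0$ and all $n\ge2$,*
$$\mu(n,n+1)\le\Big(1-\frac cC\Big)\mu(n,n),\qquad \mu(n+1,n)\le\Big(1+\frac1n\Big)\Big(1-\frac cC\Big)\mu(n,n).$$

*(b) For every $n\ge2$ and $\gamma<n$, there are a workload and a cache size with*
$$\mu(n,n)\ge\gamma\,\max\{\mu(n,n+1),\ \mu(n+1,n)\}.$$

*(c) For every workload and cache size, either addition divides $\mu(n,n)$ by at most $n+\mu_Pd$.*

In (a), prefill is the bottleneck, yet for $n\ge C/c$ even an extra prefill instance reduces capacity.

In the balanced-load power model of [1], power at a fixed request rate increases with each pool size. Whenever the extra GPU reduces capacity, it therefore also raises power at every rate that both deployments can serve.

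### 3.5 Late Reservation

Under *late reservation*, routing is unchanged, but each prefill instance takes its own requests in order. It asks for a request's reservation only when it is ready to start that request, and it waits until the reservation is granted. Each decode instance grants reservations in the order asked, using the same test as before. Postponing allocation is a familiar design; DistServe [3], for example, pulls the cache after prefill.

**Proposition 5 (Late reservation).** *Fix a workload and a prefill-limited deployment. Under late reservation, $\mu(n_P,n_D)=n_P\mu_P(1-O(C^{-\alpha}))$ as $C\to\infty$, for every $\alpha>0$.*

## 4 Serving Capacity of a Routing Component

By Lemma 1, it suffices to analyze one component $(p,q)$.

### 4.1 Prefill Idleness

A request's admission time depends on its own size, so lengths need not be independent in order of admission. We therefore expose them one step earlier. At time zero, *reveal* the first request of each decode instance. Whenever a request is admitted, reveal the next request of the same decode instance.

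Let the $k$th reveal occur at time $\tau_k$, for a request with prefill instance $i_k$ and prefill time $m+\xi_k$. The first $k-1$ revealed length pairs determine $\tau_k$, the identity of the next revealed request, and the trajectory up to that reveal. The revealed pairs are therefore i.i.d., and $\xi_k$ is independent of this past.

Let $A(t)$ count the reveals by time $t$. It has a deterministic bound for each $t$, and $\{k\le A(t)\}$ is determined before the $k$th reveal. Hence Wald's identity applies to sums over $k\le A(t)$.

For prefill instance $i$, define:

- $A_i(t)$, the number of its requests revealed by time $t$;
- $V_i(t)$, the unfinished prefill work of those requests;
- $I_i(t)$, its cumulative idle time.

Omitting the subscript denotes the sum over $i$. Each decode instance has one revealed request awaiting admission. Its reveal counts on $\mathbb Z_p$ equal a constant plus the indicator of an arc. Together with (F1), this gives
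$$V\le q(H+t_{\max}),\qquad |A_i-A_{i'}|\le q,\qquad \sum_{i\in\mathbb Z_p}|A_{i+1}-A_i|\le2q. \tag{6}$$

Instance $i$ has worked for time $t-I_i(t)$, so
$$X_i(t):=I_i(t)+\sum_{k\le A(t),\ i_k=i}\xi_k\;=\;t+V_i(t)-mA_i(t). \tag{7}$$

Let $\iota_t=\mathbb EI(t)/(pt)$ be the mean idle fraction. Summing (7) and taking expectations gives
$$\frac{\mathbb EA(t)}t=p\mu_P(1-\iota_t)+o(1)\qquad(t\to\infty). \tag{8}$$
The number of completions differs from $A(t)$ by at most $q(K_1+1)$. Bounds on $\iota_t$ are therefore bounds on capacity.

**Lemma 2 (Idleness identity).** *Let $\Gamma_i=V-pV_i+m(pA_i-A)$. As $t\to\infty$,*
$$\frac{(p-1)\sigma^2}{m}(1-\iota_t)=\frac2{pt}\,\mathbb E\int_0^t\sum_i\Gamma_i\,dI_i+o(1). \tag{9}$$

Random prefill times push the $X_i$ apart, while finite memory keeps them together. Only idleness can offset the spread. The proof is in Appendix A.1.

By (6), $\Gamma_i\le q[H+t_{\max}+(p-1)m]$. The right side of (9) is therefore at most $2\iota_t$ times this constant, plus $o(1)$. Solving for $1-\iota_t$ and using $(p-1)/q=(n_P-g)/n_D$ proves (1).

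Bound (2) instead compares neighboring instances over a finite window. Its proof is in Appendix A.2.

### 4.2 KV-Cache Occupancy

Let $Y(t)$ be the unfinished prefill work of admitted requests. Put $Y^*=qCm/\bar s$ and $\delta=\sqrt C\log C$. In this subsection, constants in $O(\cdot)$ may depend on the workload and deployment, but not on $C$ or $t$.

**Lemma 3 (Occupancy).** *For large $C$ there is a random set of* good *times with the following properties.*

1. *The expected fraction of $[0,t]$ that is not good has limit superior $O(C^{-\alpha})$, for every $\alpha>0$.*
2. *At good times, $Y\le Y^*+O(\delta)$.*
3. *If $p\bar w<m$, then $Y=Y^*+O(\delta)$ at good times.*

The proof is in Appendix A.3.

*Proof of Theorem 2.* When $i$ is idle, $V_i$ consists only of requests awaiting admission. Both $V_i$ and $V-Y$ then lie in $[0,qt_{\max}]$, so (6) gives $\Gamma_i=Y+O(1)$. At all times, $0\le Y\le qH=O(C)$. Lemmas 2 and 3 therefore give
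$$\frac{(p-1)\sigma^2}m(1-\iota_t)\le2\iota_t\big(Y^*+O(\delta)\big)+O(C^{1-\alpha})+o(1). \tag{10}$$

The condition $n_P\mu_P<g\mu_D^\infty$ is $p\bar w<m$. Under it, part 3 of Lemma 3 makes (10) an equality. Solving for $\iota_t$ and letting $t\to\infty$ shows that every limit point equals
$$\frac{(p-1)\sigma^2}{2mY^*}\big(1+O(\delta/C)\big)+O(C^{-\alpha}).$$
Without the condition, every limit point is at least this expression. The leading factor is $(n_P-g)CV_s^2\bar s/(2n_DC)$, so all claims follow from (8). ∎

### 4.3 Long Prompts

Theorem 3(a) rests on the fact that every decode instance is busy whenever all prefill instances of its component are idle. Its proof is in Appendix A.4. Part (b) uses the following limit on overtaking.

**Lemma 4 (Bounded overtaking).** *There is an integer $D=O(C)$, independent of the workload, such that at most $D$ reveals occur between the reveal of a request and the end of its prefill.*

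The proof is in Appendix A.5.

*Proof of Theorem 3(b).* Let $m_0$ and $\bar w_0$ refer to the base workload. A long prefill takes $T_L=\Theta(C^{3/2})$, because $b_P>0$. The choice $\varepsilon T_L=\phi m$ gives
$$m=\frac{(1-\varepsilon)m_0}{1-\phi},\qquad \varepsilon=\Theta(C^{-3/2}),\qquad D\varepsilon=O(C^{-1/2}).$$

Call a long request *isolated* if none of the $D$ preceding reveals is long. By Lemma 4, all earlier long requests have finished prefill when an isolated one is revealed. The prefill intervals of isolated requests are thus disjoint across the whole component. At most $t/T_L+1$ of them are revealed by time $t$.

The expected number of long requests revealed by time $t$ is $\varepsilon\,\mathbb EA(t)$. In expectation, at most $D\varepsilon\,\mathbb EA(t)$ of the reveals by time $t$ follow a long request within $D$ steps. Each of these is long with conditional probability $\varepsilon$. Hence
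$$\varepsilon(1-D\varepsilon)\,\mathbb EA(t)\le t/T_L+1 .$$
The component's capacity is therefore at most $\mu_P/(\phi(1-D\varepsilon))$, which proves (5).

As $C\to\infty$, we have $K_0\to\infty$ and $\varepsilon C^{3/4}\to0$. Therefore
$$\mu_Pd\to(1-\phi)(\bar w_0+a_D)/m_0 .$$
Now let $\phi\to1$. Bounds (4) and (5) show that, in this iterated limit,
$$\mu_Pd\to0\qquad\text{and}\qquad \mu(n_P,n_D)/\mu_P\to g. \tag{11}$$
This rules out any larger constant in (4). ∎

*Proof of Corollary 4.* For (a), Lemma 1 and Theorem 2 give
$$\mu(n,n)=n\mu(1,1)=n\mu_P(1-O(C^{-2})).$$
Bound (2) applies to both larger deployments, with $\Lambda\le t_{\max}+\frac32(H+2t_{\max})=O(C)$ uniformly in $n$. Comparing the two estimates proves (a).

For (b), apply (11) to the three deployments, whose gcds are $n$, $1$, and $1$.

For (c), $\mu(n,n)\le n\mu_P$ by (8), while (4) gives each larger deployment a capacity of at least $(m+d/n)^{-1}$. ∎

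## 5 Numerical Example

This section evaluates the bounds and reports no measurements. The calibration in [1] for Qwen3-32B on H200 GPUs gives the following rounded constants, in seconds:

| $a_P$ | $b_P$ | $a_D$ | $c_D$ | $t_{\rm req}$ |
|---|---|---|---|---|
| $9.9\times10^{-5}$ | $1.72\times10^{-9}$ | $0.0187$ | $7.1\times10^{-8}$ | $6.2\times10^{-5}$ |

We choose $C=240{,}000$, $R=512$, and $\ell_{\rm out}=256$. The input length is $2048$ with probability $0.85$ and $32{,}768$ otherwise. Then $m\approx0.942$, $\sigma^2\approx3.037$, $t_{\max}\approx5.091$, and $H\approx36.71$.

**Paired deployment.** A decode instance has at most $93$ residents, so an iteration lasts less than $0.042$ s. A request therefore leaves within $10.8$ s of finishing prefill.

Suppose the prefill instance of a pair were idle. All residents would have finished prefill within the last $10.8$ s, and all but the first would also have started it within that time. The latter requests carry a total charge above $C-2s_*=172{,}416$. Each unit of charge corresponds to at least $7.4\times10^{-5}$ s of prefill, so they need more than $12.7$ s. This is a contradiction, and $\mu(3,3)=3\mu_P$ exactly.

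**One more decode instance.** Bound (1) gives $\mu(3,4)<2.946\,\mu_P$. The seventh GPU thus removes at least $1.8\%$ of the capacity. This is comparable to the mean errors of $1.2\%$ to $3.0\%$ reported in [1], so the example does not conflict with that validation.

## 6 Conclusion

With round-robin routing and in-order KV-cache reservation, serving capacity depends on the gcd of the pool sizes and can decrease when either pool grows. The gcd fixes the number of prefill instances that a workload-independent guarantee can count. With enough decode capacity, it also fixes the first-order loss for large caches. For prefill-limited systems with large caches, pairing the instances or reserving at the start of prefill avoids that loss.

Three limits remain. The factor-$n$ example lets the cache and the longest prompt grow with $n$ fixed, and it uses nonpreemptive FCFS prefill. In the range $g\mu_D^\infty\le n_P\mu_P<n_D\mu_D^\infty$, only the upper bound in (3) is proved. Finally, the results concern saturated throughput and do not address latency below saturation.

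## A Additional Proofs

### A.1 Proof of Lemma 2

Let $\bar X=p^{-1}\sum_iX_i$ and $\Phi=\sum_i(X_i-\bar X)^2$. By (6) and (7), $\Phi$ is bounded uniformly in time, and $p(\bar X-X_i)=\Gamma_i$.

Before the first reveal, $\Phi=0$. Between reveals,
$$d\Phi=2\sum_i(X_i-\bar X)\,dI_i .$$
At the $k$th reveal, $\Phi$ changes by
$$2(X_{i_k}-\bar X)\,\xi_k+(1-1/p)\,\xi_k^2,$$
where $X$ is evaluated just before that reveal. These values and the event $\{k\le A(t)\}$ are independent of $\xi_k$. Taking expectations gives
$$p\,\mathbb E\Phi(t)=(p-1)\sigma^2\,\mathbb EA(t)-2\,\mathbb E\int_0^t\sum_i\Gamma_i\,dI_i .$$
Divide by $pt$ and use (8). ∎

### A.2 Proof of Bound (2) in Theorem 1

Here $p\ge2$. Write $\langle\cdot\rangle$ for the average over $i\in\mathbb Z_p$, and let $Z_i=X_{i+1}-X_i$. By (6) and (7), at all times,
$$\langle V_i\rangle\le\Lambda,\qquad \langle|Z_i|\rangle\le2\Lambda .$$

Set $N=\lceil400\Lambda^2/\sigma^2\rceil$, $h=\sigma\sqrt N$, and $T=Nm$. Since $\sigma^2\le mt_{\max}$ and $m\le t_{\max}\le\Lambda$,
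$$20\Lambda\le h\le20.03\Lambda,\qquad T=\frac{mh^2}{\sigma^2}\ge20h. \tag{12}$$
Fix a window $(t,t+T]$. Let $J_i$ be the idle time of instance $i$ in the window, and put $\iota=\langle\mathbb EJ_i\rangle/T$.

**Upper bound on the fluctuations.** List the reveals after time $t$ whose prefill instance is $i$ or $i+1$. Let $G^i_l$ be the sum of $\xi_k$ over the first $l$ of them, with sign $+$ for $i+1$ and $-$ for $i$.

Take as filtration the history just before the next listed reveal. Then $G^i$ is a martingale whose increments are bounded by $t_{\max}$ and have conditional variance $\sigma^2$. The number $\nu_i$ of listed reveals inside the window is a bounded stopping time. By (7),
$$G^i_{\nu_i}=Z_i(t+T)-Z_i(t)-J_{i+1}+J_i .$$
Therefore
$$\langle\mathbb E|G^i_{\nu_i}|\rangle\le4\Lambda+2\iota T\le0.2h+2\iota T. \tag{13}$$

**Number of reveals.** Let $W_i$ be the prefill work revealed for instance $i$ in the window, and let $\nu_i'\le\nu_i$ count those reveals. Let $S_i$ be the total prefill time of the first $N$ requests revealed for $i$ after time $t$. It has mean $T$ and variance $h^2$, so $\mathbb E(T-S_i)^+\le h/2$.

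The first $\nu_i'\wedge N$ of these requests have total prefill time $W_i\wedge S_i$. Instance $i$ works for time $T-J_i\le V_i(t)+W_i$ in the window. Hence
$$W_i\wedge S_i\ge T-J_i-V_i(t)-(T-S_i)^+ .$$
By Wald's identity, the left side has mean $m\,\mathbb E[\nu_i'\wedge N]$. Dividing by $T=Nm$ and using (12),
$$\frac{\langle\mathbb E[\nu_i\wedge N]\rangle}N\ge1-\iota-\frac\Lambda T-\frac h{2T}\ge0.97-\iota. \tag{14}$$

**Lower bound on the fluctuations.** For $l<N$, expanding the fourth power and using $\mathbb E|G^i_l|\le h$ gives
$$\mathbb E(G^i_{l+1})^4-\mathbb E(G^i_l)^4\le6l\sigma^4+4ht_{\max}\sigma^2+t_{\max}^2\sigma^2 .$$
Summing over $l$ gives
$$\mathbb E(G^i_N)^4\le3h^4+4t_{\max}h^3+t_{\max}^2h^2\le4h^4 .$$

Put $y_i=|G^i_{\nu_i\wedge N}|/h$. Optional stopping yields
$$\mathbb Ey_i^2=\frac{\mathbb E[\nu_i\wedge N]}N,\qquad \mathbb Ey_i^4\le4,\qquad \mathbb E|G^i_{\nu_i}|\ge h\,\mathbb Ey_i .$$
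For $y\ge0$ we have $y\ge y^2/2-y^4/54$, since the difference is $y(y-3)^2(y+6)/54$. With (14), this gives
$$\langle\mathbb E|G^i_{\nu_i}|\rangle\ge h\Big(\frac{0.97-\iota}2-\frac4{54}\Big)\ge h\Big(0.41-\frac\iota2\Big). \tag{15}$$

**Conclusion.** Combining (13) and (15) gives $0.21h\le\iota(2T+h/2)\le2.025\,\iota T$. By (12),
$$\iota\ge\frac{0.21}{2.025}\cdot\frac{\sigma^2}{mh}\ge\frac{\sigma^2}{200\,m\Lambda}.$$
This holds in every window of length $T$. Summing over consecutive windows and applying (8) proves (2). ∎

### A.3 Proof of Lemma 3

A *stream* is the sequence of requests with a given prefill instance and a given decode instance. Each of the $pq$ streams is i.i.d., and its requests are admitted and prefilled in order. A *block* is a set of consecutive requests of one stream.

Let $L\ge1$ be a constant, specified below. A time is *good* if it is not an event time and the following holds in every stream. For each block among the last $\lceil LC\rceil$ admitted requests, the sums of $t_P$, $s$, and $w$ are each within $\delta$ of the block length times the corresponding mean.

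**Part 1.** Hoeffding's inequality [18] states that a sum of $x$ i.i.d. variables in $[0,f]$ deviates from its mean by more than $\delta$ with probability at most $2e^{-2\delta^2/(xf^2)}$. Fix a stream and a deterministic value of its admission count. By a union bound over blocks, the condition at that count fails with probability at most
$$O(C^2)\,e^{-\Omega(\log^2C)} .$$

Under FCFS, all current residents finish prefill within time $qH$. By (F3), they leave within a further $Rt_*$. Successive admissions at a decode instance are therefore $O(C)$ apart, and a stream keeps any one count for time $O(C)$.

Only counts up to $K_1+t/a_P$ occur by time $t$. Summing over counts and streams bounds the long-run expected fraction of time that is not good by $O(C^3)e^{-\Omega(\log^2C)}$.

**Part 2.** In each stream, the admitted requests with unfinished prefill form a block of length at most $K_1$ that ends at the last admission. Let $S$ be their total reservation over all streams. At a good time,
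$$Y=\frac m{\bar s}\,S+O(\delta). \tag{16}$$
By (F1), $S\le qC$, which proves part 2.

**Part 3.** Let $w_{\max}$ be the largest possible decode work, and put
$$\eta=\frac{p\bar w}m<1,\qquad \eta'=\frac{1+\eta}2,\qquad L_0=\frac{2w_{\max}}{R(\eta'-\eta)} .$$
Choose $L$ so that $LC\ge K_1+1+(t_*+L_0C)/a_P$ for all large $C$. At a good time $t$, the block estimates then cover every request that finished prefill in $(t-t_*-L_0C,\,t]$.

Fix a decode instance and a subinterval $(u,v]$ of this interval. The requests of one stream that finish prefill in $(u,v]$ form a block with total prefill time at most $v-u+t_{\max}$. The block therefore has at most $(v-u)/m+O(\delta)$ requests. Summing over the instance's $p$ streams gives
$$\text{decode work arriving in }(u,v]\ \le\ \eta(v-u)+O(\delta). \tag{17}$$

We claim that only $O(\delta)$ of the instance's residents at time $t$ have finished prefill. If the instance is idle, there are none. Otherwise, let $v\ge t-t_*$ be the start of its current iteration.

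Let $U$ be the remaining decode work of the residents that have finished prefill. Count each iteration's work as removed at a constant rate during that iteration. Then $0\le U\le K_1w_{\max}$.

Choose a constant $B_0$ with $B_0c_D/(a_D+B_0c_D)\ge\eta'$. Call an iteration *large* if its batch has at least $B_0$ requests. A large iteration removes work at rate at least $\eta'$.

Suppose the current iteration is large. Let $u$ be the start of the maximal run of back-to-back large iterations that ends with it. Just before $u$, the instance was idle or was running a small iteration, which lasts $O(1)$. Only $O(1)$ prefills can end in that time, so $U(u)=O(1)$. With $u'=\max(u,v-L_0C)$, (17) gives
$$0\le U(v)\le U(u')-(\eta'-\eta)(v-u')+O(\delta).$$
If $u'=v-L_0C$, the right side is at most $-w_{\max}C/R+O(\delta)$, which is negative for large $C$. Hence $u'=u$ and $U(v)=O(\delta)$. The current batch has at most $U(v)/c_D=O(\delta)$ requests.

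The same bound on the batch is immediate if the current iteration is small. In both cases the iteration lasts $O(\delta)$, so only $O(\delta)$ further prefills end during it. This proves the claim.

By (F2), the residents that have not finished prefill are charged at least $C-O(\delta)$ at each decode instance. Their charges equal their reservations. Thus $S\ge qC-O(\delta)$, and (16) proves part 3. ∎

### A.4 Proof of Theorem 3(a)

Let $J(t)$ be the time in $[0,t]$ during which all $p$ prefill instances are idle. Then
$$t-J(t)\le\sum_{k\le A(t)}(m+\xi_k). \tag{18}$$

Consider such an idle instant that is not an event time. By (F2), every decode instance has at least $K_0\ge1$ residents, and all of them have finished prefill. Every decode instance is therefore running an iteration. That iteration is of one of two kinds.

1. Its batch has at least $K_0$ requests. Each request takes part in $\ell_{\rm out}-1$ iterations, so at most $\sum_{k\le A(t)}(\ell_{{\rm out},k}-1)/K_0$ such iterations start by time $t$.
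2. Its batch is smaller. Then some resident of that instance finished prefill during the iteration. Each request finishes prefill once, so there are at most $A(t)$ such iterations.

Each of these iterations lasts $a_D$ plus the decode work it performs. Hence
$$qJ(t)\le\sum_{k\le A(t)}\Big(w_k+a_D+a_D\frac{\ell_{{\rm out},k}-1}{K_0}\Big).$$
Combining this with (18) and applying Wald's identity gives $t\le(m+d/q)\,\mathbb EA(t)$. Each component therefore has capacity at least $(m+d/q)^{-1}$. Multiplying by $g$ proves (4). ∎

### A.5 Proof of Proposition 5

The decomposition into components, (F1), and (F3) remain valid. Streams are still admitted and prefilled in order. Define good times as in Appendix A.3, now with $\eta=p\bar w/(qm)$. This is below one because the deployment is prefill-limited.

A decode instance has at most $p$ pending reservations. It grants the first within $t_{\max}+Rt_*$, because its cache would otherwise be empty by then. Each prefill instance cycles through its $q$ streams. A stream therefore keeps any one admission count for time $O(C)$, and the proof of part 1 of Lemma 3 applies.

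In an interval $(u,v]$, the numbers of prefills completed in the $q$ streams of one prefill instance differ by at most one. Their total prefill time is at most $v-u+t_{\max}$. For the intervals considered at a good time, each stream thus completes at most $(v-u)/(qm)+O(\delta)$ prefills. This proves (17) with the new value of $\eta$.

The argument following (17) then shows that, at a good time, each decode instance has $O(\delta)$ residents that have finished prefill. It has at most $p$ other residents. For large $C$, their charges total less than $C-s_*$, so no reservation is pending and no prefill instance is idle.

The long-run idle fraction is therefore $O(C^{-\alpha})$. Each prefill instance processes an i.i.d. sequence in order, so Wald's identity gives (8) again and completes the proof. ∎
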